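# Restricted Isometries for Low-rank Matrices in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a measurement operator with the restricted isometry property (RIP) can be applied to a low-rank $d\times d$ matrix given in factored form. The factors have only $O(rd)$ entries, yet the known RIP operators need $\Omega(d^2)$ operations even on a rank-one input. We show that this quadratic cost can be avoided. We construct an operator with $O(rd\log^4 d)$ measurements that satisfies the RIP of order $r$ and can be applied to a rank-one matrix in $\widetilde O((rd)^{\theta})$ operations, where $\theta=\log_6 16<1.548$. The construction uses only Hadamard transforms, random sampling, random signs and an inclusion–exclusion identity. A variant attains every $\theta>2\omega/3$, where $\omega$ is the exponent of matrix multiplication. As consequences, we obtain subquadratic gradient evaluations and minimax optimal estimation for matrix sensing, and subquadratic uniform sketches for tensor products of any order. We also prove that every subquadratic bilinear algorithm for this task must rely on cancellation, which rules out the standard tensor sketches.

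## 1 Introduction

In matrix sensing, an unknown matrix $\mathbf X^*\in\mathbb R^{d\times d}$ of rank at most $r$ is observed through $\mathbf y=\mathcal A(\mathbf X^*)+\mathbf e$, where $\mathcal A:\mathbb R^{d\times d}\to\mathbb R^m$ is linear and $\mathbf e$ is noise. Much of the theory rests on one condition (Recht et al., 2010). The operator satisfies the *$r$-RIP with parameter $\delta$* if

$$(1-\delta)\|\mathbf X\|_F^2\le\|\mathcal A(\mathbf X)\|_2^2\le(1+\delta)\|\mathbf X\|_F^2\quad\text{whenever }\operatorname{rank}(\mathbf X)\le r.\tag{1.1}$$

The RIP yields minimax optimal estimators (Candès and Plan, 2011). It also guarantees that gradient methods solve the factorized problem

$$\min_{\mathbf U,\mathbf V\in\mathbb R^{d\times r}}\ \tfrac12\|\mathcal A(\mathbf U\mathbf V^\top)-\mathbf y\|_2^2\tag{1.2}$$

or its regularized and symmetric versions (Tu et al., 2016; Bhojanapalli et al., 2016).

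The appeal of (1.2) is that it has $2rd$ variables rather than $d^2$. This saving has not carried over to the running time. To our knowledge, every existing RIP operator needs $\Omega(d^2)$ operations to evaluate $\mathcal A(\mathbf u\mathbf v^\top)$, which is the cost of writing down $\mathbf u\mathbf v^\top$. This leads to the following question.

> Can a restricted isometry be applied to a factored matrix in less time than it takes to form the matrix?

There is a natural reason to expect a negative answer. A fast sketch of $\mathbf u\mathbf v^\top$ computes a few products $\langle\mathbf p_l,\mathbf u\rangle\langle\mathbf q_l,\mathbf v\rangle$. When $\mathbf u$ and $\mathbf v$ are aligned with $\mathbf p_l$ and $\mathbf q_l$, the square of one product is $d^2$ times its typical size. It therefore seems that $d^2$ products are needed to keep any one of them from dominating. We show that this reasoning is valid for every bilinear algorithm that does not rely on cancellation between its products.

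Nevertheless, the answer to the question is positive. We form a sum of about $d^2$ products without computing them individually. An inclusion–exclusion identity evaluates roughly $36^h$ products, added together in a prescribed pattern, with $16^h$ multiplications. We prove that after a fast randomization of the two inputs, these additions approximately preserve the norms of all low-rank matrices. This gives the exponent $2\log16/\log36=\log_616$.

Section 2 reviews earlier work and Section 3 describes the algorithms. The results are stated in Section 4 and proved in Section 5, with the technical lemmas deferred to Appendix A. Section 6 lists what remains open.

**Notation.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The singular values of $\mathbf X$ are $\sigma_1(\mathbf X)\ge\sigma_2(\mathbf X)\ge\cdots$, and $\|\mathbf X\|_{(k)}^2=\sum_{i\le k}\sigma_i(\mathbf X)^2$. The symbol $\circ$ is the entrywise product, $\mathbf 1_c$ is a standard basis vector, and $\mathcal A^*$ is the adjoint of $\mathcal A$. Hadamard matrices are the symmetric $\pm1$ Walsh–Hadamard matrices. The letter $C$ denotes absolute constants that may change from line to line, and $\widetilde O$ hides polylogarithmic factors in the parameters. Running time counts arithmetic operations and random draws. We assume $d\ge2$. Rectangular matrices are covered by padding with zeros.

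## 2 Related Work

Gaussian operators satisfy the RIP with $O(rd)$ measurements (Recht et al., 2010; Candès and Plan, 2011), but have $\Theta(rd^3)$ coefficients. Random Pauli measurements (Liu, 2011) and subsampled Hadamard transforms with random signs (Krahmer and Ward, 2011; Oymak et al., 2018) use $\widetilde O(rd)$ measurements and can be applied in $\widetilde O(d^2)$ time. This is nearly optimal for dense inputs, but takes no advantage of a factorization.

Sketches designed for factored inputs include TensorSketch (Pagh, 2013), the constructions of Ahle et al. (2020), and the Kronecker fast Johnson–Lindenstrauss transform (Jin et al., 2021). They are fast when few points have to be preserved. For $e^k$ points, Bamberger et al. (2022) showed that the Kronecker transform with two factors needs a number of rows essentially quadratic in $k$. The RIP corresponds to $k\ge d$.

Recovery alone is possible without (1.1). Two-sided sketches recover each fixed matrix with high probability (Clarkson and Woodruff, 2009). Rank-one measurements, suggested by Recht et al. (2010), recover all low-rank matrices (Forbes and Shpilka, 2012; Cai and Zhang, 2015), with analyses that work around the failure of the RIP (Foucart and Subramanian, 2019; McRae, 2026). Our subject is the isometry itself, which also preserves distances and can be composed across the modes of a tensor. Table 1 compares the available constructions.

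| Operator | Measurements | Time for $\mathcal A(\mathbf u\mathbf v^\top)$ |
|---|---|---|
| Gaussian (Candès and Plan, 2011) | $O(rd)$ | $O(rd^3)$ |
| Pauli (Liu, 2011) | $\widetilde O(rd)$ | $\widetilde O(d^2)$ |
| Signed Hadamard (Krahmer and Ward, 2011) | $\widetilde O(rd)$ | $\widetilde O(d^2)$ |
| Tensor sketch, then compression | any | $\Omega(d^2)$, by Remark 4.10 |
| This paper | $O(rd\log^4d)$ | $\widetilde O((rd)^{1.548})$ |

Table 1: Operators satisfying the $r$-RIP with a constant parameter, for $r\ge2$.

Several of our ingredients are known. The bilinear map (3.2) below is a component of a Kronecker power of the tensor of Strassen (1987). We evaluate it by the inclusion–exclusion method that Björklund et al. (2007) used for covering products. Splitting a vector into a sparse part and a flat part is standard in the analysis of fast embeddings (Krahmer and Ward, 2011; Ailon and Liberty, 2013). Our matrix multiplication variant is related to the almost Euclidean subspaces of the Schatten 4-norm (Aubrun et al., 2010). The exponent $2\omega/3$ also occurs in correlation detection (Karppa et al., 2018), where Alman and Zhang (2023) showed that tensors other than matrix multiplication can be useful. Our contribution is to turn these bilinear maps into restricted isometries.

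## 3 The Proposed Algorithm

The basic operation computes $K$ outer products and adds them together, each in its own order of coordinates. An *$(n,K)$-folding* is a family of bijections $\pi_j:[n]\times[n]\to[n^2]$, $j\in[K]$. It defines the bilinear map

$$T(\mathbf x,\mathbf x')=\sum_{j=1}^K\sum_{a,b=1}^n x_{ja}\,x'_{jb}\,\mathbf 1_{\pi_j(a,b)},\qquad \mathbf x,\mathbf x'\in\mathbb R^{[K]\times[n]}.\tag{3.1}$$

Direct evaluation takes $n^2K$ multiplications. We use two foldings that can be evaluated faster.

**The shuffle folding.** Let $h\ge5$, $n=3^h$ and $K=\binom{2h}{h}$, so that $K\ge n$. Index the output by words $c\in\{1,2,3\}^{2h}$, and let $j$ range over the sets $S\subset[2h]$ of size $h$. For $a,b\in\{1,2,3\}^h$, the word $\pi_S(a,b)$ carries $a$ on $S$ and $b$ on $S^c$.

Write $c_S\in\{0,1,2,3\}^{2h}$ for $c$ with its letters outside $S$ replaced by $0$. We regard $\mathbf x$ and $\mathbf x'$ as functions on $\{0,1,2,3\}^{2h}$ supported on the words with exactly $h$ nonzero letters. The entry $x_{Sa}$ sits at the word carrying $a$ on $S$, and $x'_{Sb}$ sits at the word carrying $b$ on $S^c$. Then

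$$T(\mathbf x,\mathbf x')(c)=\sum_{|S|=h}x(c_S)\,x'(c_{S^c}).\tag{3.2}$$

We will show that

$$T(\mathbf x,\mathbf x')=\boldsymbol\Gamma_2^{\otimes2h}\Big[\big(\boldsymbol\Gamma_1^{\otimes2h}\mathbf x\big)\circ\big(\boldsymbol\Gamma_1^{\otimes2h}\mathbf x'\big)\Big],\tag{3.3}$$

where

$$\boldsymbol\Gamma_1=\begin{bmatrix}1&0&0&0\\1&1&0&0\\1&0&1&0\\1&0&0&1\end{bmatrix},\qquad\boldsymbol\Gamma_2=\begin{bmatrix}-1&1&0&0\\-1&0&1&0\\-1&0&0&1\end{bmatrix}.$$

**The matrix folding.** Let $K=n$ and take all $\pi_j$ equal. Then (3.1) is the product of two $n\times n$ matrices.

A folding alone is far from an isometry. Algorithm 1 randomizes its inputs. Steps 1–3 are performed once, and the same map is then used for all inputs.

**Algorithm 1** Randomized Folded Product

**Input:** dimension $d$; an $(n,K)$-folding $T$.

1. Set $D=nK$, and let $D'$ be the power of two in $[D,2D)$.
2. Let $\mathbf W\in\{\pm1\}^{D'\times d}$ consist of $d$ distinct, uniformly random columns of the Hadamard matrix of order $D'$.
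3. For each $i\in[K]\times[n]$, draw independent uniform indices $\alpha_i,\beta_i\in[D']$ and signs $\xi_i,\eta_i\in\{\pm1\}$.
4. Define $(\mathbf P\mathbf u)_i=\xi_i(\mathbf W\mathbf u)_{\alpha_i}$ and $(\mathbf Q\mathbf v)_i=\eta_i(\mathbf W\mathbf v)_{\beta_i}$.

**Output:** the bilinear map $\mathcal B(\mathbf u,\mathbf v)=T(\mathbf P\mathbf u,\mathbf Q\mathbf v)/(n\sqrt K)$.

We identify $\mathcal B$ with the linear map on matrices given by $\mathcal B(\mathbf u\mathbf v^\top)=\mathcal B(\mathbf u,\mathbf v)$. Our measurement operator is $\mathcal A=\mathbf J\mathcal B$, where $\mathbf J$ is a standard fast Johnson–Lindenstrauss transform.

For recovery we use singular value projection (Jain et al., 2010) with an approximate projection step. No $d\times d$ matrix is ever formed.

**Algorithm 2** Recovery in Factored Form

**Input:** $\mathcal A$; $\mathbf y$; rank $r$; number of iterations $N$.

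1. Set $\mathbf X_0=\mathbf 0$.
2. For $s=0,\dots,N-1$:
   - Represent $\mathbf M=\mathbf X_s+\mathcal A^*(\mathbf y-\mathcal A(\mathbf X_s))$ through its matrix–vector products.
   - Run the subspace iteration of Lemma B.6 on $\mathbf M$ with $k=2r$, independently $\lceil C\log(Nd)\rceil$ times. Keep the output $\mathbf U$ that maximizes $\|\mathbf U^\top\mathbf M\|_F$.
   - Set $\mathbf V=\mathbf M^\top\mathbf U$, and store $\mathbf X_{s+1}=\mathbf U\mathbf V^\top$ by its factors.

**Output:** the factors of $\mathbf X_N$.

## 4 Main Theory

Throughout, $\theta$ is either $\log_616$, for the shuffle folding, or any fixed number larger than $2\omega/3$, for the matrix folding. All results hold for both choices. They derive from the following property.

**Definition 4.1.** A bilinear map $\mathcal B:\mathbb R^d\times\mathbb R^d\to\mathbb R^M$ is an *$\varepsilon$-product* if, for all unit vectors $\mathbf u,\mathbf v,\mathbf u',\mathbf v'$,

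$$\big|\langle\mathcal B(\mathbf u,\mathbf v),\mathcal B(\mathbf u',\mathbf v')\rangle-\langle\mathbf u,\mathbf u'\rangle\langle\mathbf v,\mathbf v'\rangle\big|\le\varepsilon.$$

A bilinear map has *cost* $\tau$ if it can be sampled and evaluated in time $\tau$, and if, given either argument, the transpose of the linear map in the other argument can be applied in time $\tau$.

**Theorem 4.2.** For every $\varepsilon\in(0,1)$ there is a random bilinear map of cost $\widetilde O((d/\varepsilon)^\theta)$, with output dimension $d\le M\le d^{C}$, that is an $\varepsilon$-product with probability at least $1-d^{-2}$.

Our main result follows from this theorem.

**Theorem 4.3.** For every $r\ge1$ and $\delta\in(0,1)$ there is a random linear operator $\mathcal A:\mathbb R^{d\times d}\to\mathbb R^m$ with

$$m=O(\delta^{-2}rd\log^4d)$$

that satisfies the $r$-RIP with parameter $\delta$, with probability at least $1-3d^{-2}$. Sampling $\mathcal A$, and computing any of $\mathcal A(\mathbf u\mathbf v^\top)$, $\mathcal A^*(\mathbf w)\mathbf v$ and $\mathcal A^*(\mathbf w)^\top\mathbf u$ from the given vectors, takes time $\widetilde O((rd/\delta)^\theta)$.

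**Remark 4.4.** The gradient of (1.2) is $(\mathcal A^*(\mathbf w)\mathbf V,\mathcal A^*(\mathbf w)^\top\mathbf U)$ with $\mathbf w=\mathcal A(\mathbf U\mathbf V^\top)-\mathbf y$. For an RIP of order $O(r)$ and constant $\delta$, it therefore costs $\widetilde O(r(rd)^\theta)$. With the shuffle folding this is $o(d^2)$ for $r\le d^{0.17}$. The bound $\omega<2.372$ of Alman et al. (2025) gives the exponent $1.582$ for the matrix folding, so the elementary identity (3.3) does better. Any bound $\omega<2.321$ reverses the comparison, and $\omega=2$ would give every exponent above $4/3$.

Next we give an end-to-end guarantee for matrix sensing.

**Theorem 4.5.** Let $2r<d$, and let $\mathcal A$ be the operator of Theorem 4.3 for order $6r$ and parameter $1/5$. Suppose it satisfies this RIP. Then for every $\mathbf X^*$ of rank at most $r$ and every $\mathbf e$, Algorithm 2 runs in time $\widetilde O(Nr(rd)^\theta)$ and, with probability at least $1-d^{-2}$ over its own random choices,

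$$\|\mathbf X_N-\mathbf X^*\|_F\le2^{-N}\|\mathbf X^*\|_F+5\|\mathcal A^*(\mathbf e)\|_{(3r)}.\tag{4.1}$$

The last term is always at most $6\|\mathbf e\|_2$. If $\mathbf e\sim\mathcal N(0,\nu^2\mathbf I/m)$ is independent of $\mathcal A$, it is at most $C\nu\sqrt{rd/m}$ with probability at least $1-e^{-d}$.

**Remark 4.6.** The rate $\nu\sqrt{rd/m}$ is minimax optimal for RIP operators (Candès and Plan, 2011). The matrix $\mathbf X^*$ may be chosen with full knowledge of $\mathcal A$. We do not claim that this running time is the best possible when only recovery, and not the RIP, is required.

Since an $\varepsilon$-product maps into a Euclidean space, it can be iterated. The exponent of $d$ does not grow with the number of factors.

**Theorem 4.7.** For every $p\ge2$ and $\varepsilon\in(0,1)$ there is a random $p$-linear map $\Phi:(\mathbb R^d)^p\to\mathbb R^k$, with $k=\widetilde O(p^3d/\varepsilon^2)$, that can be sampled and evaluated in time $\widetilde O(p(p^4d/\varepsilon^3)^\theta)$. With probability at least $1-3d^{-2}$, it satisfies

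$$\Big|\langle\Phi(\mathbf u_1,\dots,\mathbf u_p),\Phi(\mathbf u_1',\dots,\mathbf u_p')\rangle-\prod_{l=1}^p\langle\mathbf u_l,\mathbf u_l'\rangle\Big|\le\varepsilon$$

simultaneously for all unit vectors.

**Remark 4.8.** Taking equal arguments gives a linear sketch of $\mathbf u^{\otimes p}$ that approximates the polynomial kernel of degree $p$ on the whole sphere in time $\mathrm{poly}(p/\varepsilon)\cdot\widetilde O(d^\theta)$. Theorem 4.7 with $\varepsilon=\delta/r^p$ also gives the RIP for order-$p$ tensors of multilinear rank at most $r$. Indeed, such a tensor is a combination of at most $r^p$ orthonormal rank-one tensors, and the claim follows by expanding its squared norm and applying the Cauchy–Schwarz inequality.

The last result explains why the standard sketches cannot be subquadratic.

**Theorem 4.9.** Suppose $\mathcal A$ satisfies the $2$-RIP with parameter $\delta\in(0,1)$ and

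$$\mathcal A(\mathbf u\mathbf v^\top)=\sum_{l=1}^L(\mathbf p_l^\top\mathbf u)(\mathbf q_l^\top\mathbf v)\,\mathbf c_l$$

for real or complex vectors $\mathbf p_l,\mathbf q_l,\mathbf c_l$. Let $\gamma=d^{-2}\sum_l\|\mathbf p_l\|_2^2\|\mathbf q_l\|_2^2\|\mathbf c_l\|_2^2$. Then

$$L\gamma\ge\frac{(1-\delta)^2}{1+\delta}\,d^2.$$

**Remark 4.10.** For independent uniform unit inputs, $\gamma$ is the total expected squared norm of the $L$ summands, while the sum itself has norm about one. Thus a large $\gamma$ means cancellation.

Call a random sketch unbiased if it preserves squared norms in expectation. If the $\mathbf c_l$ of an unbiased sketch are orthogonal, then $\mathbb E\gamma=1$. This covers rank-one measurements, Kronecker Johnson–Lindenstrauss transforms and TensorSketch. The identity $\mathbb E\gamma=1$ survives composition with any independent unbiased compression. By Markov's inequality, such a scheme needs $L=\Omega(d^2)$ to satisfy the $2$-RIP with a fixed parameter and constant probability. In (3.3), the cancellation comes from the negative entries of $\boldsymbol\Gamma_2$.

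## 5 Proofs of the Main Theory

### 5.1 Proof of Theorem 4.2

The proof uses one lemma for the running time and one for the accuracy. They are proved in Sections A.1 and A.2.

**Lemma 5.1** (Fast Evaluation). Identity (3.3) holds, and the shuffle folding has cost $\widetilde O(16^h)$.

**Lemma 5.2** (Accuracy of Folding). There is an absolute constant $C_0\ge 2$ with the following property. Take any $(n,K)$-folding with $K\ge n\ge2$, and let $D=nK$. If

$$C_0\log^9D\cdot\Big(\frac{\sqrt d}{n}+\frac{d}{n\sqrt K}\Big)\le\varepsilon<1,\tag{5.1}$$

then Algorithm 1 returns an $\varepsilon$-product with probability at least $1-D^{-2}$.

*Proof of Theorem 4.2.* Let $z=d/\varepsilon$. If $z^\theta\ge d^2$, the exact product $\mathbf u\otimes\mathbf v$ meets all requirements. Assume therefore that $z^\theta<d^2$. Write $w=2C_0\log^9(nK)$, and choose the smallest folding in the given family for which

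$$n\sqrt K\ge zw\qquad\text{and}\qquad n\ge zw/\sqrt d.\tag{5.2}$$

These inequalities imply (5.1), and also $D\ge n^2\ge d$. Lemma 5.2 gives the required accuracy and probability. It remains to bound the size of the folding.

For the shuffle folding, we claim that (5.2) holds once $6^h\ge zw^2\sqrt{2h+1}$. The first inequality follows from $K\ge4^h/(2h+1)$. For the second, note that $\log_63=1-\theta/4>1/2$ and $z^{\theta/4}<\sqrt d$, so

$$n=(6^h)^{1-\theta/4}\ge z^{1-\theta/4}w\ge zw/\sqrt d.$$

Since $w=O(h^9)$, the smallest admissible $h$ has $6^h=\widetilde O(z)$. By Lemma 5.1, the cost of $T$ is $\widetilde O(16^h)=\widetilde O(z^\theta)$.

For the matrix folding we have $\theta>4/3$, and hence $z^{1/3}<\sqrt d$. Thus (5.2) holds once $n\ge z^{2/3}w$, which gives $n=\widetilde O(z^{2/3})$. The map $T$ and its two transposes are $n\times n$ matrix products, so their cost is $O(n^{3\theta/2})=\widetilde O(z^\theta)$.

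In both cases $D=\widetilde O(z^\theta)$. The matrices $\mathbf P,\mathbf Q$ can be sampled, applied and transposed in time $O(D\log D)$ using the fast Hadamard transform. Finally, $M=n^2\le d^C$ because $z<d^2$. □

### 5.2 Proof of Theorem 4.3

We reduce the output dimension with the following standard fact, derived in Section A.3.

**Lemma 5.3** (Compression). Let $M\ge2$, $k\ge1$ and $\varepsilon\in(0,1)$. There is a random matrix $\mathbf J$ with $M$ columns and $O(\varepsilon^{-2}(k+\log M)\log^4M)$ rows such that the following holds. For every set $\mathcal V\subset\mathbb R^M$ of size at most $e^k$, with probability at least $1-2M^{-2}$,

$$|\langle\mathbf J\mathbf x,\mathbf J\mathbf x'\rangle-\langle\mathbf x,\mathbf x'\rangle|\le\varepsilon\|\mathbf x\|_2\|\mathbf x'\|_2\quad\text{for all }\mathbf x,\mathbf x'\in\mathcal V.$$

Sampling $\mathbf J$ and applying $\mathbf J$ or $\mathbf J^\top$ take time $O(M\log M)$.

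*Proof of Theorem 4.3.* Let $\mathcal B$ be a $\delta/(4r)$-product from Theorem 4.2. Let $\mathcal R$ be the set of matrices of rank at most $r$ and unit Frobenius norm. Expanding $\mathbf X\in\mathcal R$ in its singular value decomposition gives

$$\big|\|\mathcal B(\mathbf X)\|_2^2-1\big|\le\frac{\delta}{4r}\|\mathbf X\|_*^2\le\frac\delta4.\tag{5.3}$$

By Lemma B.5, $\mathcal R$ has a $1/8$-net $\mathcal R_0$ of size $e^{O(rd)}$. Apply Lemma 5.3 to $\mathcal B(\mathcal R_0)$ with accuracy $\delta/4$, and set $\mathcal A=\mathbf J\mathcal B$. Since $d\le M\le d^C$, the number of rows and the failure probability are as claimed.

Consider the bilinear form $\langle\mathcal A(\mathbf X),\mathcal A(\mathbf X')\rangle-\langle\mathcal B(\mathbf X),\mathcal B(\mathbf X')\rangle$, and let $\psi$ be its largest absolute value on $\mathcal R\times\mathcal R$. On $\mathcal R_0\times\mathcal R_0$ its absolute value is at most $(\delta/4)(5/4)$, by (5.3). The difference between a point of $\mathcal R$ and its nearest net point is a sum of two orthogonal matrices of rank at most $r$, whose Frobenius norms add up to at most $\sqrt2/8$. Replacing the two arguments one at a time gives

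$$\psi\le\frac{5\delta}{16}+\frac{2\sqrt2}{8}\psi.$$

Hence $\psi\le5\delta/8$, and (5.3) yields (1.1).

For the running time, note that $\mathbf w\mapsto\mathcal A^*(\mathbf w)\mathbf v$ is the transpose of $\mathbf u\mapsto\mathbf J\mathcal B(\mathbf u,\mathbf v)$, and similarly for the other argument. All three operations therefore have the cost stated in Theorem 4.2 with $\varepsilon=\delta/(4r)$. □

### 5.3 Proof of Theorem 4.5

Fix an iteration, and write $\boldsymbol\Delta_s=\mathbf X_s-\mathbf X^*$, which has rank at most $3r$. Let

$$\mathbf E=\mathbf M-\mathbf X^*=(\mathcal I-\mathcal A^*\mathcal A)(\boldsymbol\Delta_s)+\mathcal A^*(\mathbf e),\qquad\zeta=\|\mathbf E\|_{(3r)}.$$

The number $\zeta$ is the maximum of $\langle\mathbf E,\mathbf Y\rangle$ over matrices $\mathbf Y$ of rank at most $3r$ and unit Frobenius norm. Polarizing the $6r$-RIP therefore gives

$$\zeta\le\tfrac15\|\boldsymbol\Delta_s\|_F+\|\mathcal A^*(\mathbf e)\|_{(3r)}.\tag{5.4}$$

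By Weyl's inequality, $r\sigma_{2r+1}(\mathbf M)^2\le r\sigma_{r+1}(\mathbf E)^2\le\zeta^2$. With probability at least $1-d^{-2}$, the selected $\mathbf U$ satisfies the conclusion of Lemma B.6 in every iteration. In that case,

$$\|\mathbf E-\boldsymbol\Delta_{s+1}\|_F^2=\|\mathbf M\|_F^2-\|\mathbf U^\top\mathbf M\|_F^2\le\sum_{i>2r}\sigma_i(\mathbf M)^2+\zeta^2\le\|\mathbf E\|_F^2+\zeta^2,$$

where the last step uses $\operatorname{rank}(\mathbf X^*)\le2r$. Expanding the left side gives $\|\boldsymbol\Delta_{s+1}\|_F^2\le2\zeta\|\boldsymbol\Delta_{s+1}\|_F+\zeta^2$, so $\|\boldsymbol\Delta_{s+1}\|_F\le(1+\sqrt2)\zeta\le\frac52\zeta$. Substituting (5.4) and iterating proves (4.1).

Each iteration uses $\widetilde O(r)$ of the operations in Theorem 4.3 and $\widetilde O(r^2d)$ further operations, which gives the running time.

The RIP implies $\|\mathcal A^*(\mathbf e)\|_{(3r)}\le\sqrt{6/5}\,\|\mathbf e\|_2$. For Gaussian noise and unit $\mathbf u,\mathbf v$, the variable $\mathbf u^\top\mathcal A^*(\mathbf e)\mathbf v$ is centered Gaussian with variance at most $6\nu^2/(5m)$. The spectral norm is at most twice the maximum over pairs from a $1/4$-net of the sphere, and there are at most $81^d$ such pairs. Thus $\|\mathcal A^*(\mathbf e)\|_2\le C\nu\sqrt{d/m}$ with probability at least $1-e^{-d}$. Multiplying by $\sqrt{3r}$ completes the proof. □

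### 5.4 Proof of Theorem 4.7

Set $\varepsilon'=\varepsilon/(6p)$. Let $\mathcal B:\mathbb R^k\times\mathbb R^k\to\mathbb R^M$ be an $\varepsilon'$-product from Theorem 4.2. We choose $k\ge pd$ large enough that Lemma 5.3, applied to $(9p)^{pd}$ points of $\mathbb R^M$ with accuracy $\varepsilon'$, uses at most $k$ rows. Since $M\le k^C$, some $k=\widetilde O(pd/\varepsilon'^2)$ suffices. Shorter vectors are padded with zeros to length $k$.

Define $\Phi_1(\mathbf u_1)=\mathbf u_1$ and

$$\Phi'_{l+1}(\mathbf u_1,\dots,\mathbf u_{l+1})=\mathcal B\big(\Phi_l(\mathbf u_1,\dots,\mathbf u_l),\mathbf u_{l+1}\big),\qquad\Phi_{l+1}=\mathbf J_l\Phi'_{l+1}.$$

Here the $\mathbf J_l$ are independent. We apply Lemma 5.3 to the values of $\Phi'_{l+1}$ on tuples from a $1/(4p)$-net of the sphere in $\mathbb R^d$. By Lemma B.5, there are at most $(9p)^{pd}$ such values.

Let $\rho_l$ be the largest inner product error of $\Phi_l$ on unit vectors. We show by induction that $\rho_l\le6(l-1)\varepsilon'$. Clearly $\rho_1=0$. The error of $\Phi'_{l+1}$ is at most

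$$\rho_l+\varepsilon'(1+\rho_l)\le\rho_l+2\varepsilon'\le1.$$

In particular, its values on unit vectors have squared norm at most $2$. The error added by $\mathbf J_l$ is a multilinear form in at most $2p$ arguments. It is bounded by $2\varepsilon'$ on the net, and hence by $4\varepsilon'$ on all unit vectors, by Lemma B.5. Thus $\rho_{l+1}\le\rho_l+6\varepsilon'$.

Take $\Phi=\Phi_p$. The failure probability is at most $3pk^{-2}\le3d^{-2}$, and the running time is $\widetilde O(p(k/\varepsilon')^\theta)$. □

### 5.5 Proof of Theorem 4.9

The argument is an instance of the duality between the spectral and nuclear norms of a tensor. See Dai and Lim (2023) for the role of the latter in bilinear algorithms.

Extend $\mathcal A$ to complex matrices by linearity. The real and imaginary parts of $\mathbf p\mathbf q^\top$ have rank at most two, so $\|\mathcal A(\mathbf p\mathbf q^\top)\|_2\le\sqrt{1+\delta}\,\|\mathbf p\|_2\|\mathbf q\|_2$. Let $\mathbf a_{ij}=\mathcal A(\mathbf 1_i\mathbf 1_j^\top)\in\mathbb R^m$. Substituting the given representation for one factor of $\mathbf a_{ij}^\top\mathbf a_{ij}$, we get

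$$(1-\delta)d^2\le\sum_{i,j}\mathbf a_{ij}^\top\mathbf a_{ij}=\sum_{l}\mathbf c_l^\top\mathcal A(\mathbf p_l\mathbf q_l^\top)\le\sqrt{1+\delta}\sum_l\|\mathbf p_l\|_2\|\mathbf q_l\|_2\|\mathbf c_l\|_2.$$

By the Cauchy–Schwarz inequality, the last sum is at most $d\sqrt{L\gamma}$. Squaring proves the claim. □

## 6 Conclusions

A restricted isometry with a nearly optimal number of measurements can be applied to a factored low-rank matrix polynomially faster than the matrix can be formed. Cancellation is necessary for this, and a simple inclusion–exclusion identity supplies enough of it. We do not know the optimal exponent, and in particular whether nearly linear time is possible. Lemma 5.2 holds for every folding, so a faster folding with suitable dimensions would improve our bounds directly. We have not optimized the dependence on $r$ or the logarithmic factors.

## A Proofs of Technical Lemmas

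### A.1 Proof of Lemma 5.1

Let $\widehat{\mathbf x}=\boldsymbol\Gamma_1^{\otimes2h}\mathbf x$, and define $\widehat{\mathbf x}'$ likewise. The value of $\widehat{\mathbf x}$ at a word is the sum of $\mathbf x$ over all words obtained from it by replacing some nonzero letters with $0$. Since $\mathbf x$ is supported on words with $h$ nonzero letters, for $c\in\{1,2,3\}^{2h}$ and $R\subset[2h]$ we have

$$\widehat x(c_R)=\sum_{S\subset R,\ |S|=h}x(c_S).$$

The right side of (3.3), evaluated at $c$, is therefore

$$\sum_{R\subset[2h]}(-1)^{2h-|R|}\,\widehat x(c_R)\,\widehat x'(c_R)=\sum_{|S|=|S'|=h}x(c_S)\,x'(c_{S'})\sum_{R\supset S\cup S'}(-1)^{2h-|R|}.$$

The inner sum is $1$ if $S\cup S'=[2h]$ and $0$ otherwise. Two sets of size $h$ cover $[2h]$ exactly when they are complementary, so we obtain (3.2).

Each Kronecker power is applied one position at a time, as a product of $2h$ matrices with $O(16^h)$ nonzero entries each. When one argument is fixed, (3.3) is a product of such matrices and one diagonal matrix. Its transpose can therefore be applied at the same cost. □

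### A.2 Proof of Lemma 5.2

For an array $\mathbf Z=(Z_{jab})$ with entries bounded in absolute value by $\Lambda$, define the weighted folding

$$T_{\mathbf Z}(\mathbf x,\mathbf x')=\sum_{j,a,b}Z_{jab}\,x_{ja}\,x'_{jb}\,\mathbf 1_{\pi_j(a,b)}.$$

Let $\mathbf x_j,\mathbf x_j'\in\mathbb R^n$ denote the $j$-th blocks. Since $\pi_j$ is a bijection, the part of the sum with a fixed $j$ has norm at most $\Lambda\|\mathbf x_j\|_2\|\mathbf x'_j\|_2$. Consequently,

$$\|T_{\mathbf Z}(\mathbf x,\mathbf x')\|_2\le\Lambda\sum_j\|\mathbf x_j\|_2\|\mathbf x'_j\|_2\le\Lambda\|\mathbf x\|_2\|\mathbf x'\|_2.\tag{A.1}$$

This bound does not grow with $K$, which is what allows many products to share an output coordinate. We need two further lemmas.

**Lemma A.1** (Flattening). Suppose $D'\ge\max\{2d,8\}$, and let $\lambda=C\log^2D'$ for a sufficiently large $C$. With probability at least $1-2D'^{-3}$, every unit vector $\mathbf u$ admits a decomposition $\mathbf W\mathbf u=f(\mathbf u)+s(\mathbf u)$ into disjointly supported vectors with

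$$\|f(\mathbf u)\|_\infty\le\lambda,\qquad\|s(\mathbf u)\|_2\le\lambda\sqrt d.$$

*Proof.* Generate the columns of $\mathbf W$ as the first $d$ distinct terms of a sequence of independent uniform Hadamard columns. Let $\mathbf W'$ consist of the first $q=\lceil C'd\log^4D'\rceil$ terms, for a large constant $C'$. The probability that these include fewer than $d$ distinct columns is at most $D'^d(d/D')^q\le D'^d2^{-q}\le D'^{-3}$.

Apply Lemma B.1 to $\mathbf W'^\top$. With probability at least $1-D'^{-3}$, every submatrix formed by $d$ rows of $\mathbf W'$ has spectral norm at most $\sqrt{2q}\le\lambda\sqrt d$. When both events hold, the same bound applies to $\mathbf W$.

Let $s(\mathbf u)$ keep the $d$ entries of $\mathbf W\mathbf u$ of largest magnitude. Then $\|s(\mathbf u)\|_2\le\lambda\sqrt d$, and every other entry has magnitude at most $\|s(\mathbf u)\|_2/\sqrt d\le\lambda$. □

**Lemma A.2** (Random Signs). Let $K\ge n\ge2$, fix $\mathbf Z$ as above, and let $t\ge1$. With probability at least $1-3e^{-t}$ over $\boldsymbol\xi,\boldsymbol\eta$,

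$$\big|\|T_{\mathbf Z}(\boldsymbol\xi,\boldsymbol\eta)\|_2-\|\mathbf Z\|_F\big|\le C\Lambda\big(\sqrt{tK\log D}+t\big).$$

*Proof.* Write $T_{\mathbf Z}(\boldsymbol\xi,\boldsymbol\eta)=\mathbf M(\boldsymbol\eta)\boldsymbol\xi$, where

$$\mathbf M(\boldsymbol\eta)=\sum_{j,b}\eta_{jb}\mathbf M_{jb},\qquad\mathbf M_{jb}=\sum_aZ_{jab}\,\mathbf 1_{\pi_j(a,b)}\mathbf 1_{ja}^\top\in\mathbb R^{n^2\times D}.$$

Column $(j,a)$ of $\mathbf M(\boldsymbol\eta)$ has squared norm $\sum_bZ_{jab}^2$. Hence $\|\mathbf M(\boldsymbol\eta)\|_F=\|\mathbf Z\|_F$ for every choice of signs.

Each $\mathbf M_{jb}$ has at most one nonzero entry in each row and column. It follows that $\sum\mathbf M_{jb}\mathbf M_{jb}^\top$ and $\sum\mathbf M_{jb}^\top\mathbf M_{jb}$ are diagonal, with entries at most $K\Lambda^2$ and $n\Lambda^2$, respectively. Lemma B.4 gives $\mathbb E\|\mathbf M(\boldsymbol\eta)\|_2\le C\Lambda\sqrt{K\log D}$.

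The function $\boldsymbol\eta\mapsto\|\mathbf M(\boldsymbol\eta)\|_2$ is convex, and it is $\Lambda$-Lipschitz by (A.1). By Lemma B.3(b), with probability at least $1-e^{-t}$,

$$\|\mathbf M(\boldsymbol\eta)\|_2\le C\Lambda\big(\sqrt{K\log D}+\sqrt t\big).$$

Condition on such an $\boldsymbol\eta$ and apply Lemma B.3(a) to $\boldsymbol\xi$. □

*Proof of Lemma 5.2.* Write $F=n^2K=nD$. Condition (5.1) implies $D\ge n^2\ge C_0^2d$, so Lemma A.1 applies. Fix $\mathbf W$ satisfying its conclusion, and note that $\mathbf W^\top\mathbf W=D'\mathbf I$.

Let $\mu=\lceil C\log D\rceil$. Let $\mathcal E$ be the event that no value occurs more than $\mu$ times among the $\alpha_i$, and likewise among the $\beta_i$. Then

$$\mathbb P(\mathcal E^c)\le2D'\binom D\mu D'^{-\mu}\le4D/\mu!\le D^{-3}.$$

Set $t=12d+3\log D+4$. We first treat a fixed matrix $\mathbf X$ of rank at most two with $\|\mathbf X\|_F=1$. Write its singular value decomposition as $\mathbf X=\sum_{l=1}^2\sigma_l\mathbf u_l\mathbf v_l^\top$, so that $\sigma_1+\sigma_2\le2$. Split

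$$\mathbf P\mathbf u_l=\mathbf f_l+\mathbf s_l,\qquad(\mathbf f_l)_i=\xi_if(\mathbf u_l)_{\alpha_i},\quad(\mathbf s_l)_i=\xi_is(\mathbf u_l)_{\alpha_i},$$

and split $\mathbf Q\mathbf v_l=\mathbf f_l'+\mathbf s_l'$ in the same way. Then

$$\sqrt F\,\mathcal B(\mathbf X)=\underbrace{\sum_l\sigma_lT(\mathbf f_l,\mathbf f_l')}_{I_1}+\underbrace{\sum_l\sigma_l\big[T(\mathbf s_l,\mathbf f_l')+T(\mathbf f_l,\mathbf s_l')\big]}_{I_2}+\underbrace{\sum_l\sigma_lT(\mathbf s_l,\mathbf s_l')}_{I_3}.$$

We show that $\|I_1\|_2$ is close to $\sqrt F$ and that the other two terms are small.

*The term $I_1$.* Let $\mathbf G=\sum_l\sigma_lf(\mathbf u_l)f(\mathbf v_l)^\top$ and $g=\|\mathbf G\|_F/D'$. The entries of $\mathbf G$ have magnitude at most $2\lambda^2$. We have $\|\mathbf W\mathbf X\mathbf W^\top\|_F=D'$ and

$$\mathbf W\mathbf X\mathbf W^\top-\mathbf G=\sum_l\sigma_l\big[s(\mathbf u_l)(\mathbf W\mathbf v_l)^\top+f(\mathbf u_l)s(\mathbf v_l)^\top\big].$$

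The right side has Frobenius norm at most $4\lambda\sqrt{dD'}$. Therefore

$$|g-1|\le4\lambda\sqrt{d/D}\le1/2,\tag{A.2}$$

where the last inequality follows from (5.1) when $C_0$ is large.

Set $Z_{jab}=G_{\alpha_{ja},\beta_{jb}}$, so that $I_1=T_{\mathbf Z}(\boldsymbol\xi,\boldsymbol\eta)$ and $\mathbb E\|\mathbf Z\|_F^2=Fg^2$. Changing one of the $2D$ independent indices changes $\|\mathbf Z\|_F^2$ by at most $4\lambda^4n$. By the bounded differences inequality, with probability at least $1-2e^{-t}$,

$$\big|\|\mathbf Z\|_F^2/F-g^2\big|\le4\lambda^4\sqrt{t/D},\qquad\text{and hence}\qquad\big|\|\mathbf Z\|_F/\sqrt F-g\big|\le8\lambda^4\sqrt{t/D}.$$

The signs are independent of $\mathbf Z$, so Lemma A.2 applies with $\Lambda=2\lambda^2$. Combining these estimates with (A.2) and $D\ge n^2$, we obtain, with probability at least $1-5e^{-t}$,

$$\bigg|\frac{\|I_1\|_2}{\sqrt F}-1\bigg|\le C\bigg(\frac{\lambda^4\sqrt t}{n}+\frac{\lambda^2\sqrt{t\log D}}{n}+\frac{\lambda^2t}{\sqrt F}\bigg).\tag{A.3}$$

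*The term $I_2$.* On $\mathcal E$, the vectors $\mathbf s_l,\mathbf s'_l$ have norm at most $\lambda\sqrt{\mu d}$. Condition on the indices and on $\boldsymbol\xi$, and write $T(\mathbf s_l,\mathbf f_l')=\mathbf M\boldsymbol\eta$. By (A.1), $\|\mathbf M\|_2\le\lambda\|\mathbf s_l\|_2$. Column $(j,b)$ of $\mathbf M$ has squared norm at most $\lambda^2\sum_a(\mathbf s_l)_{ja}^2$, so $\|\mathbf M\|_F\le\lambda\sqrt n\,\|\mathbf s_l\|_2$. Lemma B.3(a) gives

$$\|T(\mathbf s_l,\mathbf f'_l)\|_2\le\lambda\|\mathbf s_l\|_2\big(\sqrt n+C\sqrt t\big)$$

with probability at least $1-2e^{-t}$. The same argument, with the roles of the two inputs exchanged, applies to $T(\mathbf f_l,\mathbf s_l')$. Thus on $\mathcal E$, outside an event of probability at most $8e^{-t}$,

$$\frac{\|I_2\|_2}{\sqrt F}\le C\lambda^2\sqrt\mu\bigg(\frac{\sqrt d}{n}+\frac{\sqrt{dt}}{\sqrt F}\bigg).\tag{A.4}$$

*The term $I_3$.* On $\mathcal E$, inequality (A.1) gives directly

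$$\|I_3\|_2/\sqrt F\le2\lambda^2\mu d/\sqrt F.\tag{A.5}$$

Now $\lambda\le C\log^2D$, $\mu\le C\log D$ and $t\le Cd\log D$. Adding (A.3)–(A.5) and using (5.1) with $C_0$ large, we conclude that on $\mathcal E$, outside an event of probability at most $13e^{-t}$,

$$\big|\|\mathcal B(\mathbf X)\|_2-1\big|\le C\log^9D\cdot\Big(\frac{\sqrt d}n+\frac d{\sqrt F}\Big)\le\frac\varepsilon6.$$

By homogeneity, every fixed $\mathbf X$ of rank at most two satisfies, with the same exceptional probability,

$$\big|\|\mathcal B(\mathbf X)\|_2^2-\|\mathbf X\|_F^2\big|\le\frac\varepsilon2\|\mathbf X\|_F^2.\tag{A.6}$$

*Passing to all vectors.* Take a $1/8$-net of the sphere with at most $17^d$ points. Apply (A.6) to $\mathbf X_\pm=\mathbf u\mathbf v^\top\pm\mathbf u'\mathbf v'^\top$ for every quadruple of net points. The exceptional events have total probability at most $26\cdot17^{4d}e^{-t}\le D^{-3}$. The event $\mathcal E$ does not depend on $\mathbf X$ and is counted only once.

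Since $\|\mathbf X_+\|_F^2+\|\mathbf X_-\|_F^2=4$, polarization bounds the error in Definition 4.1 by $\varepsilon/2$ on the net. This error is a form that is linear in each of its four arguments, so Lemma B.5 bounds it by $\varepsilon$ on all unit vectors. Including the event of Lemma A.1, the total failure probability is at most $4D^{-3}\le D^{-2}$. □

### A.3 Proof of Lemma 5.3

Pad with zeros to the power of two $M'\in[M,2M)$. Let $s=\lceil40\log(8e^{2k}M^2)\rceil$. Let $q$ be the number of rows that Lemma B.1 requires for sparsity $s$ and accuracy $\varepsilon/4$. If $q\ge M$, take $\mathbf J=\mathbf I$. Otherwise, let $\mathbf J$ be the matrix of Lemma B.1 multiplied on the right by a diagonal matrix of random signs.

Apply Lemma B.2, with failure probability $M^{-2}$, to the at most $2e^{2k}$ vectors $\mathbf x/\|\mathbf x\|_2\pm\mathbf x'/\|\mathbf x'\|_2$ formed from nonzero $\mathbf x,\mathbf x'\in\mathcal V$. Polarization gives the stated inequality. The running time is that of the fast Hadamard transform. □

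## B Auxiliary Lemmas

The following known results are used above.

**Lemma B.1** (Rudelson and Vershynin, 2008; in this form, Foucart and Rauhut, 2013, Theorem 12.31). Let $\mathbf S$ consist of $q$ independent uniform rows of the Hadamard matrix of order $M$, divided by $\sqrt q$. Let $\delta\in(0,1)$ and $q\ge C\delta^{-2}s\log^4M$. With probability at least $1-M^{-\log^3M}$,

$$\big|\|\mathbf S\mathbf x\|_2^2-\|\mathbf x\|_2^2\big|\le\delta\|\mathbf x\|_2^2\quad\text{for all }s\text{-sparse }\mathbf x.\tag{B.1}$$

**Lemma B.2** (Krahmer and Ward, 2011). Let $\mathcal V$ be a finite set and $\varepsilon,\rho\in(0,1)$. Suppose $\mathbf S$ satisfies (B.1) with $s\ge40\log(4|\mathcal V|/\rho)$ and $\delta\le\varepsilon/4$. If $\boldsymbol\xi$ is a uniform sign vector, then with probability at least $1-\rho$, the matrix $\mathbf S\operatorname{diag}(\boldsymbol\xi)$ preserves the squared norms of all points of $\mathcal V$ within a factor $1\pm\varepsilon$.

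**Lemma B.3.** Let $\boldsymbol\xi$ be a uniform sign vector and $t>0$.

(a) (Rudelson and Vershynin, 2013) For every matrix $\mathbf M$, we have $\big|\|\mathbf M\boldsymbol\xi\|_2-\|\mathbf M\|_F\big|\le C\sqrt t\,\|\mathbf M\|_2$ with probability at least $1-2e^{-t}$.

(b) (Boucheron et al., 2013, Theorem 6.10) If $\phi$ is convex and $\Lambda$-Lipschitz, then $\phi(\boldsymbol\xi)\le\mathbb E\phi(\boldsymbol\xi)+C\Lambda\sqrt t$ with probability at least $1-e^{-t}$.

**Lemma B.4** (Tropp, 2015, Theorem 4.1.1). Let $\mathbf M_i\in\mathbb R^{d_1\times d_2}$, and let $v$ be the larger of $\|\sum_i\mathbf M_i\mathbf M_i^\top\|_2$ and $\|\sum_i\mathbf M_i^\top\mathbf M_i\|_2$. For independent uniform signs $\eta_i$, we have $\mathbb E\|\sum_i\eta_i\mathbf M_i\|_2\le\sqrt{2v\log(d_1+d_2)}$.

**Lemma B.5** (Nets). Let $\rho\in(0,1)$. The unit sphere of $\mathbb R^d$ has a $\rho$-net of size at most $(1+2/\rho)^d$. The $d\times d$ matrices of rank at most $r$ and unit Frobenius norm have a $\rho$-net of size at most $(9/\rho)^{(2d+1)r}$ (Candès and Plan, 2011, Lemma 3.1). If $\rho\le1/(2q)$, the largest absolute value of a $q$-linear form on unit vectors is at most twice that on a $\rho$-net, as one sees by replacing one argument at a time.

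**Lemma B.6** (Musco and Musco, 2015, per-vector guarantee with accuracy $1/2$). Let $\mathbf M\in\mathbb R^{d\times d}$ and $k<d$. Randomized subspace iteration uses $O(k\log d)$ products of $\mathbf M$ or $\mathbf M^\top$ with vectors and $\widetilde O(dk^2)$ further operations. It returns $\mathbf U\in\mathbb R^{d\times k}$ with orthonormal columns such that, with probability at least $0.99$,

$$\|\mathbf U^\top\mathbf M\|_F^2\ge\sum_{i\le k}\sigma_i(\mathbf M)^2-\frac k2\sigma_{k+1}(\mathbf M)^2.$$
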